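# Games with Probabilistic Uncertainty under Re-sampled Histories: A Classification of Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the games with probabilistic uncertainty of Chatterjee, Chmelik and Majumdar, a controller sees the state through a noisy sensor. The probability measure that defines these games draws a fresh reading of the entire history at every step. We ask for which sensors this re-sampling changes what can be decided, and answer the question for every finite sensor with rational probabilities. The answer depends only on the *confusion sets* of the sensor, the sets of inputs that can produce a given output. In two-player games, almost-sure reachability and Büchi are EXPTIME-complete if any two confusion sets are equal or disjoint, and undecidable otherwise. Almost-sure safety, positive safety and positive coBüchi are EXPTIME-complete if the maximal confusion sets are pairwise disjoint, and undecidable otherwise. Hence, for the measure as defined, the published equivalence with partial-observation games fails, and no computable reduction can restore it. For binary symmetric channels with flip probability in $(0,1/2)$ these problems remain decidable, but the one-player finite-horizon threshold problem is NEXPTIME-complete. When each state is read once, that problem is in PSPACE.

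## 1 Introduction

A controller knows its plant only through sensors. In the usual model of synthesis under partial observation [4, 8], each state is measured once, when it occurs, and the controller keeps the result forever. A different situation arises when the controller keeps no measurements. Before each decision it consults a record of the whole run through a noisy channel, and two consultations need not agree, even about the remote past. Only the moves already played are known exactly.

Chatterjee, Chmelik and Majumdar [6] introduced *games with probabilistic uncertainty* to model noisy sensors. They define the probability measure by an inductive formula, whose non-standard form they emphasize. At every step this formula averages over a new reading of the entire history, so it describes the second situation. Their reduction to partial-observation games stores one reading per state, so it describes the first.

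Re-sampling can help the controller, who may wait for a better look at an old state. It can also hurt, because the controller may no longer see why it made its previous move. This raises a question that appears not to have been asked: *for which sensors does re-sampling change what can be decided?*

Our main contribution is a complete answer for almost-sure and positive winning. We fix a finite sensor and consider all games whose locations are labelled by its inputs; several locations may share a label. A *confusion set* is the set of labels that can produce a given output. The sensor is *flat* if any two confusion sets are equal or disjoint. It is *crossing* if two different maximal confusion sets intersect.

On the decidable side, we reduce to a partial-observation game in which the controller sees only the maximal confusion set that contains the current label. For non-crossing sensors this preserves almost-sure safety, positive safety and positive coBüchi. For flat sensors it also preserves almost-sure reachability and Büchi. All these cases are EXPTIME-complete. Independent bit flips, the motivating example of [6], give a flat sensor.

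Both conditions are necessary, and flatness does not restore the quantitative equivalence.

1. Over every crossing sensor, all five problems are undecidable. For the three almost-sure problems no adversary is needed.
2. Over every non-flat sensor, such as the binary erasure channel, almost-sure reachability in two-player games is undecidable.
3. Over every flat sensor that has two different output distributions with overlapping supports, the one-player finite-horizon threshold problem is NEXPTIME-complete.

The five problems are decidable for partial-observation games. Thus the upper bounds claimed for them in [6, Theorems 2 and 3] do not hold for the measure defined there. Our results concern that measure only. If one replaces it by the measure in which each state is read once, the construction of [6] applies. Sure winning is defined in [6] without the measure, and we do not consider it. Table 1 summarizes the results.

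The closest earlier lower bounds concern teams. Safety is undecidable for teams with imperfect information [14], even when each member decides only once [5], and finite-horizon team problems are NEXPTIME-complete [3]. Those reductions design a separate observation function for each agent and hide the agents' decisions from one another. Here one prescribed sensor serves all decisions, and every decision is public. The main work is to make two identically distributed readings play different roles. For erasure-like sensors safety is decidable, so that mechanism is unavailable. There we use the convergence or divergence of the series of chances that re-sampling offers.

We borrow several ideas. The link between zero-error communication and graph colouring is due to Witsenhausen [15]. Undecidability of colouring automatic graphs is due to Köcher (see [2]), and the doubled configuration graph that we use appears in [2]. Section 6 uses von Neumann's coin [11] and a race between two exponentially small quantities, as in [10]. Section 7 starts from tiling, as [3] does. Section 4 adapts the belief-support arguments of [4, 8].

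## 2 Games with Probabilistic Uncertainty

We write $\mathcal D(A)$ for the set of probability distributions on a finite set $A$. All sensor and transition probabilities are rational.

*Sensors.* A sensor is a map $W:X\to\mathcal D(Y)$ from a finite set of *labels* to distributions on a finite set of *symbols*. The confusion set of a symbol $y$ is $C(y)=\{x \mid W(x)(y)>0\}$, which we assume non-empty. The sensor is

- *exact* if any two distributions $W(x),W(x')$ are equal or have disjoint supports;
- *flat* if any two confusion sets are equal or disjoint;
- *non-crossing* if the inclusion-maximal confusion sets are pairwise disjoint, and *crossing* otherwise.

Exact sensors are flat, and flat sensors are non-crossing. An ordinary observation function is exact. A binary symmetric channel with flip probability in $(0,1/2)$ is flat but not exact. An erasure channel with erasure probability in $(0,1)$ is non-crossing but not flat. The smallest crossing sensor is the *comparator*: labels $0$ and $1$ are read correctly, and a third label $*$ is read as a fair random bit.

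*Game structures.* A game over $W$ is a tuple $G=(L,\ell_0,\Sigma_I,\Sigma_O,\Delta,\lambda)$. It has a finite set $L$ of locations, an initial location $\ell_0$, finite alphabets $\Sigma_I$ and $\Sigma_O$ for Players 1 and 2, transitions $\Delta:L\times\Sigma_I\times\Sigma_O\to\mathcal D(L)$, and a labelling $\lambda:L\to X$. It is *one-player* if $|\Sigma_O|=1$.

The games of [6] are the case $X=Y=L$, $\lambda=\mathrm{id}$, $W=\mathsf{un}$. Conversely, a game over $W$ takes that form if we add the symbols as unreachable locations, with all transitions between them, and set $\mathsf{un}=W\circ\lambda$ on $L$.

*Histories and readings.* A history is a sequence $\rho=\ell_0a_0b_0\ell_1\dots\ell_n$ whose transitions have positive probability, and a play is an infinite such sequence. The *public part* of $\rho$ is $\mathrm{pub}(\rho)=a_0b_0\dots a_{n-1}b_{n-1}$. A *reading* $y=y_0\dots y_n$ has probability $W(\rho)(y)=\prod_jW(\lambda(\ell_j))(y_j)$. It *fits* $\rho$ if this probability is positive.

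*Strategies.* A strategy $\alpha$ of Player 1 maps a public part and a reading to a distribution on $\Sigma_I$. It is *pure* if it never randomizes. A strategy $\beta$ of Player 2 maps a history and the current letter of Player 1 to a distribution on $\Sigma_O$.

*Probability measure.* Put $\bar\alpha(\rho)=\sum_yW(\rho)(y)\,\alpha(\mathrm{pub}(\rho),y)$. The measure of [6, Section 2] is given by $\Pr(\mathsf{Cone}(\ell_0))=1$ and

$$\Pr(\mathsf{Cone}(\rho\,a\,b\,\ell))=\Pr(\mathsf{Cone}(\rho))\cdot\bar\alpha(\rho)(a)\cdot\beta(\rho,a)(b)\cdot\Delta(\mathsf{Last}(\rho),a,b)(\ell).\tag{1}$$

That paper also considers an *all-powerful* Player 2, whose reply depends on the current reading $y$ as well. For fixed $\alpha$, averaging such a reply over the conditional law of $y$ given $(\rho,a)$ yields an ordinary strategy with the same measure. So all our results hold for both variants.

*Objectives and winning modes.* For $T\subseteq L$, the safety, reachability, Büchi and coBüchi objectives require the location to be in $T$ always, at least once, infinitely often, and from some point on, respectively. Parity objectives generalize the last two. A strategy $\alpha$ is *almost-sure* winning if the objective has probability 1 against every $\beta$. It is *positive* winning if the objective has positive probability against every $\beta$.

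In our constructions, $\mathsf{win}$ and $\mathsf{lose}$ are absorbing locations. The *finite-horizon threshold problem* takes a one-player game whose only cycles are these two loops, together with a rational number. It asks whether some strategy reaches $\mathsf{win}$ with at least that probability.

A history is *$\alpha$-possible* if each letter $a_j$ has positive probability under $\bar\alpha$ at the preceding prefix. Let $\delta$ be the least positive probability in $\Delta$ and $W$.

**Lemma 1.**

1. A strategy $\alpha$ is almost-sure winning for safety iff all $\alpha$-possible histories stay in $T$. In that case some pure strategy is almost-sure winning too.
2. Conditioned on a history $\rho$, the strategy $\alpha$ acts as a mixture of pure strategies of the game started in $\mathsf{Last}(\rho)$. The mixture does not depend on $\beta$.
3. If $\alpha$ is pure, an $\alpha$-possible history with at most $k$ steps has probability at least $\delta^{k^2+k}$ times the product of the probabilities that $\beta$ gives to its replies.
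4. If every pure strategy makes some history of a set $\mathcal B$ possible, then for some $k$ this already holds for the histories of $\mathcal B$ with at most $k$ steps.

*Proof.* (1) A history has positive probability against some $\beta$ iff it is $\alpha$-possible. Selecting one letter from each support of $\alpha$ creates no new possible history.

(2) For each later step, draw independently a reading of all positions of $\rho$ but the last, and a uniform number in $[0,1]$ that resolves the randomization of $\alpha$. Fixing all draws gives a pure strategy. Different steps use independent draws, so averaging the products in (1) gives back $\alpha$.

(3) Such a history uses at most $k$ transitions, and its readings contain at most $k^2$ symbols in total.

(4) The pure strategies form a compact product of finite sets, and those that make a given history possible form an open set. ∎

## 3 Partial-observation Stochastic Games

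In a partial-observation game, each player sees the letters played and the class of each visited state in a fixed partition, and remembers them all. The game is *one-sided* if Player 2 sees the states. It is a *POMDP* if Player 2 has no choices. Strategies may randomize. We use the following known results; the first two items are collected in [6, Theorem 1].

**Theorem 1** ([1, 4, 7, 8, 13]).

1. Almost-sure safety, reachability and Büchi, and positive safety and coBüchi, are decidable for partial-observation games. They are EXPTIME-complete for one-sided games and for POMDPs.
2. Almost-sure coBüchi and positive Büchi are undecidable for POMDPs.
3. The finite-horizon threshold problem for POMDPs is in PSPACE.

**Reading once and reading again.** The reduction in [6] pairs each location with one symbol and shows that symbol to Player 1. For every sensor that is not exact, this changes the value of some game.

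To see this, take labels $x_0,x_1$ whose distributions differ but overlap. Chance picks a fair bit $i$, which the game remembers. The location at position 1 has label $x_i$, and all others have label $x_0$. Player 1 may play two idle letters as long as she likes, and wins by guessing $i$ correctly at her first attempt.

With one symbol per location, her value is $\frac12\sum_y\max_iW(x_i)(y)<1$. Under (1), she fixes a symbol whose probability depends on $i$. At each step she uses the idle letters to record whether the current reading has that symbol at position 1. Guessing from the recorded frequency wins with probability arbitrarily close to 1.

The step that fails in [6] is Lemma 1 there. It conditions on the letters played, and these are correlated with the stored symbols.

## 4 Reduction: Games over Non-crossing Sensors to Partial-observation Games

Let $W$ be non-crossing. Its maximal confusion sets partition $X$, and we call them *blocks*. For each block $B$ fix a symbol $y_B$ with $C(y_B)=B$. The *view* of a history consists of its public part and the blocks of its labels.

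Given $G$, let $H$ be the game on the same structure in which the strategies of Player 1 are functions of the view. Inserting a state between the moves of the two players makes $H$ a one-sided partial-observation game.

**Correspondence of strategies.** The public part and any fitting reading determine the view. Hence every strategy in $H$ is a strategy in $G$ with the same measure, and winning in $H$ implies winning in $G$.

Conversely, given $\alpha$, let $\alpha_H$ answer a view with blocks $B_0\dots B_n$ as $\alpha$ answers the reading $y_{B_0}\dots y_{B_n}$. This reading fits all histories with that view, so

$$\text{every }\alpha_H\text{-possible history is }\alpha\text{-possible.}\tag{2}$$

**Lemma 2.** Almost-sure safety has the same answer in $G$ and $H$. If $W$ is exact, Player 1 can induce exactly the same measures in $G$ and $H$.

*Proof.* The first claim follows from (2) and Lemma 1(1). If $W$ is exact, $\bar\alpha(\rho)$ depends only on the view of $\rho$, so $\bar\alpha$ is a strategy in $H$. ∎

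**Lemma 3.** Positive coBüchi and positive safety have the same answers in $G$ and $H$.

*Proof.* Safety becomes coBüchi when the locations outside $T$ are made absorbing, so we treat coBüchi. Let $Z$ be the set of locations from which Player 1 has no positive winning strategy in $H$. Call a reply $b$ *allowed* at $(\ell,a)$ if $\Delta(\ell,a,b)$ is supported in $Z$.

Fix $\ell\in Z$ and a pure strategy $\tau$ in $H$. Form a mixture that gives positive weight to $\tau$ and to each of the following strategies, for $n\ge1$ and $\ell'\notin Z$: follow $\tau$ for $n$ steps, then switch to a positive winning strategy for $\ell'$. Player 1 has perfect recall in $H$, so by Kuhn's theorem this mixture is equivalent to a strategy. As $\ell\in Z$, some $\beta$ makes every component lose almost surely.

Under $(\tau,\beta)$ the play never leaves $Z$, since otherwise a switching component would win with positive probability. Moreover, the play almost surely leaves $T$. Since $\tau$ was arbitrary, we obtain two facts:

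- every pair $(\ell,a)$ with $\ell\in Z$ has an allowed reply;
- from every $\ell\in Z$, every pure strategy in $H$ has a possible history that uses only allowed replies and ends outside $T$.

By (2), the second fact also holds for pure strategies in $G$. By Lemma 1(4), it holds with histories of at most $k$ steps, for some $k$.

Now let $\ell_0\in Z$, and let Player 2 choose uniformly among the allowed replies in $G$. By Lemma 1(2,3), after any history the play is outside $T$ within $k$ steps with probability at least $\delta^{k^2+k}|\Sigma_O|^{-k}$. Hence it is almost surely outside $T$ infinitely often, whatever $\alpha$ is. ∎

**Lemma 4.** If $W$ is flat, almost-sure Büchi and almost-sure reachability have the same answers in $G$ and $H$.

*Proof.* Reachability is Büchi with absorbing targets. Let $\alpha$ be almost-sure winning for Büchi in $G$. By flatness, histories with the same view are fitted by the same readings. So the support of $\bar\alpha(\rho)$, and whether $\rho$ is $\alpha$-possible, depend only on the view.

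Let $K(\rho)$ be the set of last locations of histories with the same view as $\rho$. This set is updated deterministically from the next two letters and the next block. Let $V$ be the set of pairs $(\mathsf{Last}(\rho),K(\rho))$ for $\alpha$-possible $\rho$. Let $A(K)$ be the union of the supports of $\bar\alpha(\rho)$ over the $\alpha$-possible $\rho$ with $K(\rho)=K$.

Suppose $(\ell,K)\in V$ and $a\in A(K)$. Some $\alpha$-possible view with set $K$ permits $a$, and some history with that view ends in $\ell$. Thus all successors of $(\ell,K)$ under $a$ lie in $V$. Playing uniformly on $A(K)$ is therefore a strategy in $H$, and it leaves Player 2 with a finite MDP on $V$.

If this strategy is not almost-sure winning, that MDP has an end component avoiding $T$ [9]. That is, there is a non-empty $V'\subseteq V$, with locations outside $T$, in which every $a\in A(K)$ has a reply whose successors all lie in $V'$. Against $\alpha$, Player 2 follows an $\alpha$-possible history into $V'$ and then uses these replies. Since $\alpha$ only plays letters of $A(K)$, it loses with positive probability, a contradiction. ∎

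**Bounds that hold for every sensor.** A POMDP can be simulated over any sensor. Give all locations the same label, and split each move into two steps. In the first, the letter of Player 1 moves the state and Player 2 must play a fixed letter. In the second, Player 2 must announce the observation of the new state, and the letter of Player 1 is ignored. Any deviation by Player 2 leads to a winning sink. Readings and ignored letters serve only as randomization, and deviations only help Player 1. So the lower bounds of Theorem 1(1,2) transfer.

For positive reachability, compute the least set that contains $T$ and every location with a letter $a$ such that each reply has a successor in the set. From this set, uniform play reaches $T$ with positive probability. Outside it, Player 2 avoids $T$ surely.

**Theorem 2.** Fix a sensor $W$.

1. If $W$ is non-crossing, almost-sure safety, positive safety and positive coBüchi are EXPTIME-complete.
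2. If $W$ is flat, so are almost-sure reachability and Büchi.
3. For every $W$, positive reachability is in PTIME, and almost-sure coBüchi and positive Büchi are undecidable.

## 5 Reduction: Turing Machines to Games over Crossing Sensors

We first treat the comparator and then simulate it by an arbitrary crossing sensor.

**A colouring problem.** Let $M$ be a deterministic Turing machine whose configurations are written as words over an alphabet $\Gamma$. Write $u\vdash v$ if $v$ is the successor of $u$ and has the same length; halting configurations have no successor. Let $E$ consist of the pairs $(u,u)$ with $u\in\Gamma^+$ and the pairs $(u,v)$ with $u\vdash v$. Let $I_0$ be the set of initial configurations on blank tapes of any length, and $I_1$ the set of halting configurations. These sets are regular, with $E$ viewed as a language over $\Gamma\times\Gamma$.

A *colouring* is a pair $f,g:\Gamma^+\to\{0,1\}$ such that $f=i$ on $I_i$ and $f(u)\ne g(v)$ for all $(u,v)\in E$.

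**Lemma 5.** A colouring exists iff $M$ does not halt on the blank tape.

*Proof.* In a colouring, $g=1-f$, so $u\vdash v$ implies $f(u)=f(v)$. Hence no computation leads from $I_0$ to $I_1$. Conversely, if $M$ does not halt, let $f(u)=1$ iff $u\vdash^*v$ for some $v\in I_1$, and let $g=1-f$. ∎

**The game over the comparator.** For $c\in\Gamma$ and $s\in\{0,1,*\}$, let $[c]_s$ be the word of length $|\Gamma|$ with $s$ at position $c$ and $0$ elsewhere. For $u,v\in\Gamma^n$ put

$$\mathrm{code}_{s,t}(u,v)=[u_1]_s[v_1]_t\,0\;\cdots\;[u_{n-1}]_s[v_{n-1}]_t\,0\;[u_n]_s[v_n]_t\,1.$$

The bit after each pair is a flag that marks the end. The word $\mathrm{code}_{1,0}(u,v)$ depends only on $u$, and we call it $\mathrm L(u)$. Likewise $\mathrm R(v)=\mathrm{code}_{0,1}(u,v)$.

The one-player game $G_M$ has the letters $\mathsf{wait},\mathsf{quit},0,1$. Chance first selects a kind of scenario and spells a label word of that kind, starting at position 1. At the last position of the word, Player 1 makes her *first decision*:

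| Kind | Label words | Effect of $\mathsf{quit}$ | Effect of colour $j\in\{0,1\}$ |
|---|---|---|---|
| guard | all $\mathrm L(u)$ and $\mathrm R(v)$ | lose | win |
| pin$_i$, for $i=0,1$ | $\mathrm L(u)$, $u\in I_i$ | win | win if $j=i$, else lose |
| left | $\mathrm{code}_{1,*}(u,v)$, $(u,v)\in E$ | win | second decision |
| right | $\mathrm{code}_{*,1}(u,v)$, $(u,v)\in E$ | win | second decision |

The *second decision* is made at the next location. There the letter $0$ wins in a left scenario, the letter $1$ wins in a right scenario, and everything else loses. Before the first decision every letter other than $\mathsf{wait}$ loses. At the first decision $\mathsf{wait}$ loses. Locations outside the label word have label $0$, and we omit their symbols from readings.

The label words of each kind form a prefix-free regular language. Chance generates them by a random walk on a trimmed automaton. Thus every word has positive probability, and the game almost surely ends in $\mathsf{win}$ or $\mathsf{lose}$.

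**Lemma 6.** Player 1 can avoid $\mathsf{lose}$ almost surely in $G_M$ iff a colouring exists.

*Proof.* Let $(f,g)$ be a colouring. The flags are read correctly, so Player 1 knows when to decide. At the first decision she plays $f(u)$ on the reading $\mathrm L(u)$, plays $g(v)$ on the reading $\mathrm R(v)$, and quits otherwise. Guard and pin scenarios are read correctly and are won. If the second decision is reached in a scenario for $(u,v)$, the public colour is $f(u)$ in the left case and $g(v)$ in the right case.

She now has a new reading. If it contains no $1$ in the part for some $v_i$, the scenario is left. If it contains no $1$ in the part for some $u_i$, the scenario is right. Otherwise the reading is $\mathrm{code}_{1,1}(u,v)$. She then knows $u$ and $v$, and since $f(u)\neq g(v)$ the colour identifies the side.

Conversely, let $\alpha$ avoid $\mathsf{lose}$ almost surely. By Lemma 1(1) we may take $\alpha$ pure. It waits until the first decision, so all scenarios are possible up to that point. Let $f(u)$ and $g(v)$ be its first decisions on $\mathrm L(u)$ and $\mathrm R(v)$. The guard scenarios force these to be colours, and the pins force $f=i$ on $I_i$.

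Suppose $(u,v)\in E$ and $f(u)=g(v)=j$. The reading $\mathrm L(u)$ fits the left scenario for $(u,v)$, and $\mathrm R(v)$ fits the right one. So both scenarios, followed by $j$, are $\alpha$-possible histories with the same public part. The reading $\mathrm{code}_{1,1}(u,v)$ fits both, and the second decision on it loses in one of them. This is a contradiction. ∎

**Arbitrary crossing sensors.** Let $W$ be crossing. Choose distinct maximal confusion sets $P=C(y_P)$ and $Q=C(y_Q)$ with $|P\cap Q|$ as large as possible. Pick $p\in P\setminus Q$, $q\in Q\setminus P$ and $z\in P\cap Q$. Then

$$\text{no confusion set contains }(P\cap Q)\cup\{p,q\}.\tag{3}$$

Indeed, a maximal one containing this set would differ from $P$ and meet $P$ in more than $|P\cap Q|$ labels.

Define $G'_M$ by relabelling $0,1,*$ in $G_M$ as $p,q,z$ and making three additions.

- For each $x\in P\cap Q$, add a *decoy* location $d_x$ with label $x$. On every old letter it stays or moves to $\mathsf{win}$, each with probability $1/2$.
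- Add a new initial location $\iota$ with label $z$. On $\mathsf{wait}$ it moves uniformly to the old initial location or to a decoy. Every other letter loses there.
- For each $x\in P\cap Q$, add an *escape* letter $e_x$. It loses at $d_x$. It wins at the other decoys and at the non-absorbing locations of $G_M$.

This game also ends almost surely, under every strategy.

**Lemma 7.** Player 1 can avoid $\mathsf{lose}$ almost surely in $G'_M$ iff she can in $G_M$.

*Proof.* Let $\alpha$ be safe in $G_M$. In $G'_M$, Player 1 first waits. Afterwards, if some $x\in P\cap Q$ is missing from $C(y_j)$ at a position $j\ge1$, she plays $e_x$. This is safe, because a history ending in $d_x$ has label $x$ at all such positions.

Otherwise she translates each $y_j$ to $1$ if $q\in C(y_j)$ and to $0$ if not, and follows $\alpha$. Label $q$ is translated to $1$, and by (3) label $p$ is translated to $0$. So inside the copy of $G_M$ the translated reading fits the history. By induction, every possible history in the copy is $\alpha$-possible until she escapes.

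Conversely, let $\alpha'$ be pure and safe in $G'_M$. Define $\alpha$ by replacing the symbols $0,1$ with $y_P,y_Q$, prefixing the initial step with the symbol $y_P$, and applying $\alpha'$. Let $\rho$ be an $\alpha$-possible history that has not ended. We claim that its copy, and all decoy histories with the same public part, are $\alpha'$-possible.

This holds initially. If a reading fits $\rho$, its translation fits the copy of $\rho$. It also fits all these decoy histories, whose labels lie in $P\cap Q$. Hence $\alpha'$ plays no escape letter on it, and the old letter it does play extends all these histories. This proves the claim by induction. So $\alpha$ is well defined on its possible histories and is safe. ∎

**Theorem 3.** Over every crossing sensor, almost-sure safety, reachability and Büchi are undecidable for one-player games. Positive safety and positive coBüchi are undecidable for two-player games.

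*Proof.* In $G'_M$, avoiding $\mathsf{lose}$, reaching $\mathsf{win}$ and visiting $\mathsf{win}$ infinitely often coincide almost surely. So Lemmas 5–7 give the first claim.

For the second, give Player 2 an extra letter that resets the game to $\iota$ from every location other than $\mathsf{lose}$. If Player 1 has a safe strategy in $G'_M$, she applies it to the history since the last reset and remains safe.

If she has none, Lemma 1(1,4) gives a $k$ such that every pure strategy can reach $\mathsf{lose}$ within $k$ steps. Player 2 resets after every $k$ steps. By Lemma 1(2,3), each period reaches $\mathsf{lose}$ with probability at least $\delta^{k^2+k}$, so $\mathsf{lose}$ is reached almost surely. As $\mathsf{lose}$ is absorbing, safety and coBüchi coincide for $T=L\setminus\{\mathsf{lose}\}$. ∎

## 6 Reduction: Probabilistic Automata to Games over Non-flat Sensors

In this section Player 1 only chooses when to stop. She needs a reading that proves stopping to be safe, and each step gives her a new chance of one. Player 2 tries to make these chances summable.

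Let $W$ be non-flat. Then there are symbols $y^\circ,y^\bullet$ and labels $x,x'$ with $x\in C(y^\circ)\cap C(y^\bullet)$ and $x'\in C(y^\circ)\setminus C(y^\bullet)$. Call a symbol $y$ *sharp* if $x'\notin C(y)$. Let $\pi$ be the probability that $x$ produces a sharp symbol, so that $0<\pi<1$. Put

$$r=2\pi(1-\pi),\qquad \theta=\frac{\pi^2}{1-r}\in(0,1).$$

**Coin automata.** A coin automaton $\mathcal A$ has states $S$, an initial state $s_0$, accepting states $F$, an alphabet $\Sigma$, and two maps $\mathrm{next}_0,\mathrm{next}_1:S\times\Sigma\to S$. On each letter a fair coin selects one of the maps. Let $P(u)$ be the probability of accepting $u$. It is undecidable whether $P(u)>1/2$ for some $u$; this is strict emptiness for simple probabilistic automata [10].

**Lemma 8.** It is undecidable whether a coin automaton has a non-empty word $u$ with $P(u)>1-\theta$.

*Proof.* Choose $m$ with $2^{-m}<\min(\theta,1-\theta)$. Write $1-\theta=2^{-m-1}+(1-2^{-m})\zeta$, where $\zeta\in(0,1)$ is rational. Given an automaton, add a padding letter that it ignores.

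The new automaton spends its first $m$ letters tossing coins. If all show $0$, it runs the given automaton on the remaining word $v$. Otherwise it compares its further tosses with the eventually periodic binary expansion of $\zeta$, and accepts once they are found to be smaller. Its acceptance probability is $2^{-m}P(v)+(1-2^{-m})\zeta_{|v|}$, where $\zeta_n\le\zeta$ and $\zeta_n\to\zeta$. Thanks to padding, this exceeds $1-\theta$ for some word iff $P(v)>1/2$ for some $v$. ∎

**The game.** Player 1 has the letters $\mathsf{wait}$ and $\mathsf{stop}$. From the second step on, Player 2 is expected to spell a sequence of *trials*. A trial for a non-empty word $u=c_1\dots c_n$ is

$$c_1c_1\,c_2c_2\cdots c_nc_n\;\mathsf{end}\;d,\qquad d\in\{\mathsf{drop},\mathsf{keep},\mathsf{commit}\}.$$

We call $d$ its *verdict*. A *batch* is a trial with verdict $\mathsf{commit}$, together with the maximal run of trials with verdict $\mathsf{keep}$ just before it.

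The game $G_{\mathcal A}$ has a main part and a shadow part. In the *main part* all labels are $x$, and $\mathsf{stop}$ wins. While Player 1 waits, a finite automaton checks that Player 2 spells trials. After each $\mathsf{end}$ it tosses a coin with success probability $\theta$, and after a failure the verdict must be $\mathsf{drop}$. Any violation leads to $\mathsf{win}$.

The *shadow part* follows a nondeterministic automaton over the letters of Player 2. Some of its transitions are *fragile*.

- The state $\mathsf{idle}$ loops on all letters. On a verdict it may also move to $s_0$.
- From each $s\in S$ there are three separate two-step paths on $cc$. One leads to $\mathrm{next}_0(s,c)$, and only its first step is fragile. One leads to $\mathrm{next}_1(s,c)$, and only its second step is fragile. One leads to a state $\top$, and both its steps are fragile. There are no other fragile transitions.
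- The state $\top$ loops on $\Sigma$. On $\mathsf{end}$, the states of $F\cup\{\top\}$ move to $\mathsf{pending}$.
- The state $\mathsf{pending}$ moves to $\mathsf{armed}$ on $\mathsf{commit}$, has no transition on $\mathsf{drop}$, and loops otherwise.
- The state $\mathsf{armed}$ has no transition on $\mathsf{commit}$ and loops otherwise.

A shadow location is a state together with a label. The label is $x'$ after a fragile transition and $x$ otherwise. On $\mathsf{wait}$, the game chooses uniformly among $\mathsf{win}$ and the available transitions. On $\mathsf{stop}$, it moves to $\mathsf{lose}$ from $\mathsf{armed}$ and to $\mathsf{win}$ from the other states.

The initial location and the two sinks have label $x$. At the initial location $\mathsf{stop}$ loses. There $\mathsf{wait}$ leads uniformly to one of four locations: the start of the main part, $(\mathsf{idle},x)$, $(s_0,x)$ and $(\mathsf{armed},x')$.

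**Clear readings.** Fix a public part in which Player 1 has always waited. A history with this public part *survives* a reading if none of its positions with label $x'$ carries a sharp symbol. The reading is *clear* if no history ending in $\mathsf{armed}$ survives it. For a history with $t\ge1$ steps that ends in the main part, let $q_t$ be the probability that its reading is clear.

**Lemma 9.** Before the first $\mathsf{commit}$ we have $q_t=\pi$. Afterwards $q_t=\prod_jq(u_j)$, where the $u_j$ are the words of the most recent batch and

$$q(u)=\theta+r^{|u|}\bigl(1-\theta-P(u)\bigr).$$

In both cases some history with the same public part ends in $\mathsf{armed}$.

*Proof.* The symbols of the main history are sharp independently, each with probability $\pi$. Before the first $\mathsf{commit}$ exactly one history ends in $\mathsf{armed}$, and its only label $x'$ is at position 1.

Afterwards, the histories ending in $\mathsf{armed}$ are those that pass from $s_0$ to $\mathsf{pending}$ during a trial of the most recent batch. Such histories exist, through $\top$, and all their labels $x'$ lie within that trial. Different trials occupy disjoint positions, so it suffices to treat one trial, for a word $u$ of length $n$.

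Scan its pairs of positions in order. With probability $r$ a pair has exactly one sharp symbol. Then exactly one of the three paths survives, and it follows $\mathrm{next}_0$ or $\mathrm{next}_1$ with equal probability. Now consider the first pair that is not of this form. If both its symbols are sharp, no path survives. If neither is, a path reaches $\top$ and survives. So the probability that no surviving path reaches $\mathsf{pending}$ is

$$\sum_{j<n}r^j\pi^2+r^n(1-P(u))=\theta(1-r^n)+r^n(1-P(u))=q(u).\qquad∎$$

**Lemma 10.** Player 1 can reach $\mathsf{win}$ almost surely in $G_{\mathcal A}$ iff $P(u)\le1-\theta$ for all non-empty $u$.

*Proof.* Fix a strategy of Player 2, and consider the auxiliary process in the main part in which Player 1 always waits. We use $\mathbb P$ and $\mathbb E$ for this process. By (1), if Player 1 stops exactly on clear readings, the play stays in the main part forever with probability

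$$\tfrac14\,\mathbb E\Bigl[\mathbf 1_{\text{no violation}}\prod_{t\ge1}(1-q_t)\Bigr].\tag{4}$$

If she stops only on clear readings, (4) is a lower bound for that probability.

*Case 1: $P(u)\le1-\theta$ for all non-empty $u$.* Then $q(u)\ge\theta$. Player 1 waits once, and then stops exactly on clear readings. A clear reading fits no history ending in $\mathsf{armed}$, so she never loses. The shadow part almost surely ends in $\mathsf{win}$. It remains to show that (4) is zero.

Let the coins be supplied by an infinite independent sequence, and let $R_t$ be the longest run of successes among its first $t$ terms. In the absence of violations, a batch completed by time $t$ has at most $R_t$ trials. Hence $q_s\ge\pi\theta^{R_t}$ for all $s\le t$, and

$$\sum_{t/2<s\le t}q_s\ \ge\ \tfrac{\pi}{2}\,t\,\theta^{R_t}.$$

So convergence of $\sum_t q_t$ implies $t\theta^{R_t}\to0$. The union bound gives $\mathbb P(R_t\ge j)\le t\theta^j$. Therefore $\mathbb P(t\theta^{R_t}\le\eta)\le\eta$ for all $t$ and all $\eta\in(0,1)$. By Fatou's lemma, the event $t\theta^{R_t}\to0$ has probability zero. Thus the series diverges almost surely on plays without violation, and (4) vanishes.

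*Case 2: $P(u)>1-\theta$ for some non-empty $u$.* Then $q(u)<\theta$. Suppose that $\alpha$ is almost-sure winning. No $\alpha$-possible history reaches $\mathsf{lose}$.

Consider public parts in which Player 1 has always waited and Player 2 has spelled a prefix of a sequence of trials. We show by induction that all histories with such a public part are $\alpha$-possible. At the first step $\alpha$ must wait. Later, the reading $y^\circ\dots y^\circ$ fits all these histories, and by Lemma 9 one of them ends in $\mathsf{armed}$. So $\alpha$ waits on this reading, and all extensions are possible.

A reading that fits the main history and is not clear also fits a history ending in $\mathsf{armed}$, and that history is possible. So in the main part $\alpha$ stops only on clear readings.

Let Player 2 use the word $u$ in every trial and make the $i$-th batch consist of $i$ trials. He says $\mathsf{drop}$ after each failure. After a success he says $\mathsf{keep}$, unless he has now collected $i$ consecutive successes for this batch, in which case he says $\mathsf{commit}$.

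With $D=2|u|+2$, an attempt at the $i$-th batch takes at most $iD$ steps and succeeds with probability $\theta^i$. During these attempts $q_t\le q(u)^{i-1}$. Hence

$$\mathbb E\sum_tq_t\ \le\ \sum_{i\ge1}iD\,\theta^{-i}q(u)^{i-1}<\infty.$$

Every $q_t$ is less than 1, so the product in (4) is almost surely positive. This contradicts the choice of $\alpha$. ∎

Since $\mathsf{win}$ is absorbing, Lemmas 8 and 10 give the following.

**Theorem 4.** Over every non-flat sensor, almost-sure reachability and almost-sure Büchi are undecidable for two-player games.

## 7 Reduction: Tiling to Games over Flat Sensors

Let $W$ be flat but not exact. Then two labels $x_0,x_1$ have different distributions with the same support. Put $\mu=W(x_0)$, and on its support let $\Lambda(y)=W(x_1)(y)/\mu(y)$. We have $\mathbb E_\mu\Lambda=1$. The least and greatest values of $\Lambda$ satisfy $0<\Lambda_0<\Lambda_1$.

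**Polynomial payoffs.** A *program* is a layered graph with one source, one sink and $N$ layers of edges. Each edge of layer $j$ carries a rational affine function of a variable $z_j$. The program computes the sum, over all source-to-sink paths, of the product of the functions on the path.

**Lemma 11.** Suppose that programs compute polynomials $p_{a,a'}$, for $a,a'\in\Sigma_I$, not all zero. In polynomial time one can construct a rational $\Omega>0$ and a finite-horizon one-player game over $W$ whose optimal winning probability is

$$\frac12+\frac1{2\Omega}\max_{f,g}\ \mathbb E\bigl[p_{f(y),\,g(y',f(y))}(z)\bigr].\tag{5}$$

Here $y,y'\sim\mu^N$ are independent, $z_j=\Lambda(y_j)\Lambda(y'_j)$, and $f,g$ range over functions with values in $\Sigma_I$.

*Proof.* Split each edge into two parallel edges that carry monomials $c$ and $c'z_j$. The *weight* of a path is the product of its coefficients. Let $\Omega$ be the sum of the absolute weights of all paths in all programs.

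Chance picks a pair $(a,a')$ and a path of its program with probability $|\text{weight}|/\Omega$. This can be done edge by edge, with probabilities computed by summing absolute weights backwards. The location at position $j\in\{1,\dots,N\}$ records the pair, the $j$-th edge and the sign so far. Its label is $x_1$ if the edge contains $z_j$. All other labels are $x_0$.

During the first $N$ steps Player 1 must play a fixed letter or lose. She then plays two letters. If they are $a$ and $a'$, she wins when the sign is positive and loses when it is negative. Otherwise she wins with probability $1/2$.

By Lemma 1(2), pure strategies suffice. Playing the fixed letter throughout the first $N$ steps cannot lower the winning probability. The symbols at positions $0$ and $N+1$ are independent of everything else, so they can be fixed to their best values. A strategy is then a pair $(f,g)$.

Given the path, the readings $y,y'$ at the two decisions have probability $\mu^N(y)\mu^N(y')\prod_j z_j$, where the product is over the positions labelled $x_1$. Summing over paths gives (5). ∎

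**The formula.** The following problem is NEXPTIME-complete [12]. Given $k\ge2$ tile types, horizontal and vertical compatibility relations, a corner tile, and $m$ in unary, can the $2^m\times2^m$ square be tiled?

Introduce a variable for each cell and tile. Positive clauses say that each cell has some tile and that the corner has the prescribed tile. Negative clauses forbid incompatible tiles on adjacent cells. The formula is satisfiable iff a tiling exists. We repeat literals so that every clause has width $k$.

Name variables and clauses by strings of a common length $n$. A name consists of the coordinates of a cell, least significant bit first, followed by $O(\log k)$ further bits. For $a\in\{0,1\}$ and $a'\in\{1,\dots,k\}$, let $c_{a,a'}(u,v)=1$ if $v$ names a clause, $u$ names its $a'$-th variable, and the value $a$ falsifies that literal. Otherwise let $c_{a,a'}(u,v)=0$. A deterministic automaton of polynomial size computes $c_{a,a'}$ while reading $u$ and $v$ in parallel. It tests the coordinates for equality or succession and stores the remaining bits.

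The formula is satisfiable iff there are functions $F$ and $J$ such that

$$c_{F(u),\,J(v,F(u))}(u,v)=0\quad\text{for all }u,v\in\{0,1\}^n.\tag{6}$$

Indeed, for a satisfying assignment $F$, let $J$ select a true literal. Conversely, all literals of a clause $v$ are falsified by the same value $a$. By (6), its $J(v,a)$-th variable does not have that value under $F$.

**The payoffs.** We design payoffs that make the first reading select a variable and the second a clause. Let $N=4n$, and index the positions by $(i,1),\dots,(i,4)$ for $i\le n$. Put $d=\Lambda_1-\Lambda_0$ and $\kappa=d/\Lambda_0$. Let $s_j=(\Lambda(y_j)-\Lambda_0)/d\in[0,1]$, and define $s'_j$ from $y'$ in the same way. We use two affine functions of $z_j$:

$$\hat s_j=\frac{z_j-\Lambda_0}{d},\qquad t_j=\frac{z_j-\Lambda_0^2}{\Lambda_0d}=s_j+s'_j+\kappa s_js'_j.$$

Given $y$, the $\hat s_j$ are independent with means $s_j$.

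Say that $y$ *encodes* $u$ if $s$ equals $(u_i,1-u_i,0,0)$ on each group $i$. Say that $y'$ *encodes* $v$ if $s'$ equals $(0,0,v_i,1-v_i)$ on each group $i$. Each of $y$ and $y'$ encodes some string with probability $\nu=(2m_0^3m_1)^n$, where $m_h=\mu(\Lambda=\Lambda_h)$.

Let $\phi(\xi,\eta)=\xi\eta+(1-\xi)(1-\eta)$. On $[0,1]^2$ it is non-negative and vanishes only at $(0,1)$ and $(1,0)$. Define the penalties

$$\Phi_1(s)=\sum_i\bigl(\phi(s_{i,1},s_{i,2})+s_{i,3}+s_{i,4}\bigr),\qquad \Phi_2(t)=\sum_i\bigl(t_{i,1}+t_{i,2}-1+\phi(t_{i,3},t_{i,4})\bigr).$$

The summands of $\Phi_1$ are non-negative, and $\Phi_1(s)=0$ iff $y$ encodes a string. When it does, the summands of $\Phi_2$ are non-negative too, and $\Phi_2(t)=0$ iff $y'$ encodes a string. The summands range over a finite set that depends only on $W$. Let $2\gamma$ be its least positive element.

Extend $c_{a,a'}$ multilinearly, substitute $t_{i,1}$ for $u_i$ and $t_{i,3}$ for $v_i$, and call the result $c_{a,a'}(t)$. It equals $c_{a,a'}(u,v)$ when $y$ encodes $u$ and $y'$ encodes $v$. Since $0\le t_j\le2+\kappa$, its absolute value is always at most $(3+2\kappa)^{2n}$. Let $\varepsilon=\frac\gamma2(3+2\kappa)^{-2n}$.

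The alphabet is $\Sigma_I=\{\bot,0,1,\dots,k\}$. A first letter is *active* if it lies in $\{0,1\}$. A second letter is *active* if it lies in $\{1,\dots,k\}$. For inactive $a$ put $p_{a,a'}=0$. For active $a$ put

$$p_{a,a'}=K\bigl(\gamma-\Phi_1(\hat s)\bigr)+Q_{a,a'},\qquad Q_{a,a'}=\begin{cases}\gamma-\Phi_2(t)-\varepsilon\,c_{a,a'}(t)&\text{if }a'\text{ is active},\\0&\text{otherwise.}\end{cases}$$

Here $K=O(n)$ is chosen so that always $K\gamma>|Q_{a,a'}|$. These polynomials have programs of polynomial size. The penalties are short sums of products of affine functions in distinct variables, and the automaton gives a program for $c_{a,a'}(t)$.

**Lemma 12.** The maximum in (5) is at least $K\gamma\nu+\gamma\nu^2$ iff the formula is satisfiable.

*Proof.* Let $(f,g)$ be optimal. Since $\Phi_1$ is multilinear, the conditional payoff given $y$ of an active first letter is $K(\gamma-\Phi_1(s))+\mathbb E[Q\mid y]$. Whatever $g$ is, this is positive if $y$ encodes a string and negative otherwise. So $f$ is active exactly on the readings that encode a string.

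For each such $y$, an active second letter gives $Q\ge\gamma/2$ if $y'$ encodes a string, and $Q\le-\gamma/2$ otherwise. So, after every active letter that $f$ uses, $g$ is active exactly when $y'$ encodes a string.

Any pair $(f,g)$ with these two properties has payoff

$$K\gamma\nu+\gamma\nu^2-\varepsilon\,\mathbb E\bigl[\mathbf 1_{y,y'\text{ encode strings }u,v}\cdot c_{f(y),\,g(y',f(y))}(u,v)\bigr].$$

If the last expectation is zero, fixing one encoding reading for each $u$ and each $v$ yields (6). Conversely, functions satisfying (6) define such a pair with last expectation zero. ∎

**Theorem 5.** Over every flat sensor that is not exact, the finite-horizon threshold problem is NEXPTIME-complete. Over every exact sensor it is in PSPACE.

*Proof.* Hardness follows from Lemmas 11 and 12. For membership, guess a pure strategy, which has exponential size, and evaluate (1). For exact sensors use Lemma 2 and Theorem 1(3). ∎

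Theorems 2–4 together give the classification.

**Theorem 6.** Fix a finite sensor $W$ with rational probabilities, and consider two-player games over $W$ with the measure (1). The following hold whether or not Player 2 is all-powerful.

1. *(Safety and coBüchi.)* Almost-sure safety, positive safety and positive coBüchi are EXPTIME-complete if $W$ is non-crossing, and undecidable otherwise.
2. *(Reachability and Büchi.)* Almost-sure reachability and almost-sure Büchi are EXPTIME-complete if $W$ is flat, and undecidable otherwise.
3. *(Remaining problems.)* Positive reachability is in PTIME. Almost-sure coBüchi, positive Büchi, and both winning modes for parity are undecidable.

| Problem | Flat (e.g. bit flips) | Non-crossing, not flat (e.g. erasures) | Crossing (e.g. comparator) |
|---|---|---|---|
| Positive reachability | PTIME | PTIME | PTIME |
| Almost-sure safety | EXP-complete | EXP-complete | **Undecidable** |
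| Positive safety, coBüchi | EXP-complete | EXP-complete | **Undecidable** |
| Almost-sure reachability, Büchi | EXP-complete | **Undecidable** | **Undecidable** |
| Almost-sure coBüchi, parity | Undecidable | Undecidable | Undecidable |
| Positive Büchi, parity | Undecidable | Undecidable | Undecidable |

**Table 1.** Complexity over a fixed sensor under the measure (1). The bold entries are decidable when each state is read once.

## 8 Conclusion

We determined, for every finite rational sensor, which almost-sure and positive winning problems are decidable when the history is re-sampled at every step. Exact sensors are the only ones for which re-sampling never changes a value. Flat sensors are exactly those for which all the problems of Theorem 1(1) remain decidable.

Two questions remain open. Our undecidability proof for erasure-like sensors uses the adversary, and we do not know whether almost-sure reachability is decidable for one-player games over the erasure channel. Our lower bounds also let several locations share a label. It would be interesting to classify the games in which every location has its own bit string and each bit passes through a fixed channel.
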